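# Pure Exploration with Follow-up Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner answers a sequence of pure exploration questions about one bandit. It keeps its samples, but sees each question only after answering the previous one. We determine the factor that it loses, at high confidence, against a learner who is given all the questions at once. Suppose that each answer is correct on a convex set of natural parameters and that at most $m$ answers are correct at a time. Then the worst-case factor, over any number of arms and questions, is exactly $2m$ for Gaussian arms and exactly $em$ for Bernoulli or Poisson arms. Without convexity it is $m\log(K/m)$ to first order for $K$ arms, and for exponential arms convexity does not help. One sampling rule matches all of these bounds.

## 1 Introduction

In fixed-confidence pure exploration, a learner samples the arms of a bandit until it can answer a question with error probability at most $\delta$. Degenne and Koolen (2019) determined the asymptotic cost $T^*\log(1/\delta)$ of an arbitrary question with finitely many answers, several of which may be correct. They also noted that two questions about disjoint sets of arms cost the sum of their costs.

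Questions often share arms and come one after the other. An experimenter who has established an average effect goes on to ask about a subgroup, and one who has found an acceptable treatment goes on to compare it with others. Old samples remain valid, but they were placed with a different purpose in mind. Had all the questions been announced together, they would have formed a single question with its own $T^*$. *What is the price of not knowing the next question?*

The oracle weights, on which Track-and-Stop (Garivier and Kaufmann, 2016) and its sticky extension are built, are a poor guide here. Following them for each question in turn can lose a factor of order $\sqrt K$, even if every question asks for the sign of a linear combination of two means.

**Our contribution.** We compute the price in the cases of Table 1. Call a question convex if each answer is correct on a convex set of natural parameters. This covers best arm, top arms, ranking, thresholding and signs of contrasts between natural parameters.

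| Arms | Questions | Price |
|---|---|---|
| Gaussian | convex | $2m$ |
| Bernoulli, Poisson | convex | $em$ |
| Compound Poisson, variance $\mu^\alpha$, $1<\alpha<2$ | convex | $(2-\alpha)^{-1/(\alpha-1)}\,m$ |
| Exponential | convex | $(1+o(1))\,m\log(K/m)$ |
| Any regular family | arbitrary | $(1+o(1))\,m\log(K/m)$ |

*Table 1: The price with at most $m$ correct answers per question. The first three rows are suprema over $K$, and are unchanged if the questions are fixed before the interaction. In the last two, $K/m\to\infty$ and questions may depend on earlier answers.*

The upper bounds come from one rule: sample each arm in proportion to its share of the evidence against the closest alternative. We show that convexity limits how far samples of one arm can replace samples of another. The limit is a power mean, whose exponent depends on the family. An online form of the inequalities of Hardy and Carleman then gives the constant.

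**Related work.** The theory of Degenne and Koolen (2019) has been extended to finite confidence and infinitely many answers (Poiani et al., 2025a,b) and to general models (Degenne and Serré, 2026). In these works the question is known from the start. Yang et al. (2017) study a sequence of separate bandit experiments. In the competitive experimental design of Eghbali et al. (2018), the experiments arrive online and the objective is fixed.

Our sampling proportions are those of information-directed selection (You et al., 2023; Qin and You, 2023), which was developed for a single question and is related to the multiplicative algorithm of Silvey et al. (1978). What we add is their analysis under changing questions.

When the means are known, our problem is one of online covering. For linear constraints, the order $\log K$ and lower bounds by nested sets are classical (Alon et al., 2009; Buchbinder and Naor, 2009). So is paying equally for every way of satisfying a constraint (Koufogiannakis and Young, 2013). The last row of Table 1 adapts those ideas. Recent lower bounds for randomised covering are due to Doron-Arad and Naor (2026) and to Lu (2026), whose vertex cover construction uses a tree of merges, as does our Appendix A.4. To our knowledge, the bounded prices in the first three rows are new.

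## 2 Notations

The arms belong to a regular one-parameter exponential family with log-partition function $\psi$ on an open interval $\Theta$. The means range over $\mathcal O=\psi'(\Theta)$. Write $\theta(\mu)$ and $V(\mu)$ for the natural parameter and the variance at mean $\mu$. The KL divergence is
$$d(\mu,\lambda)=\int_\mu^\lambda\frac{s-\mu}{V(s)}\,ds. \tag{1}$$
The function $f_\mu(\theta)=d(\mu,\psi'(\theta))$ tends to infinity at both ends of $\Theta$. At $\theta=\theta(\lambda)$ it has $f_\mu'=\lambda-\mu$ and $f_\mu''=V(\lambda)$.

Inequalities between vectors are coordinatewise. We write $|x|=\sum_kx_k$, $H_n=\sum_{k\le n}1/k$ and $L=\log(1/\delta)$.

**Questions.** A question is a finite family of sets $R_i\subseteq\mathcal O^K$, where $R_i$ contains the models for which answer $i$ is correct. Its complement is the alternative $\neg i$. The question has *multiplicity at most $m$* if no model lies in more than $m$ of the sets. It is *convex* if every $R_i$ is convex in the natural parameters. It is *answerable* at $\boldsymbol\mu$ if $\boldsymbol\mu$ is interior to some $R_i$.

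**Divergences.** For $x\in\mathbb R_+^K$, let
$$D(x,\boldsymbol\mu,\boldsymbol\lambda)=\sum_kx_kd(\mu_k,\lambda_k),\qquad D(x,\boldsymbol\mu,\neg i)=\inf_{\boldsymbol\lambda\in\neg i}D(x,\boldsymbol\mu,\boldsymbol\lambda).$$
We say that $x$ *certifies* $i$ at $\boldsymbol\mu$ if $D(x,\boldsymbol\mu,\neg i)\ge1$. The characteristic time of questions $Q_1,\dots,Q_n$ is
$$T^*=\inf\{|y|:\ y\text{ certifies an answer to each }Q_j\}.$$
This is the characteristic time of Degenne and Koolen (2019) for the combined question, since the alternative to a tuple of answers is the union of their alternatives.

**Algorithms.** An *analyst* is a finite tree that specifies the next question, or the end of the interaction, given the answers so far. It is a *list* if it ignores the answers. A strategy, possibly randomised, sees the past and the current question but not the tree. At each step it pulls an arm or reports an answer. We write $N$ for its vector of pull counts, $\hat{\boldsymbol\mu}$ for its empirical means and $\tau_\delta$ for its total number of pulls. The samples of each arm are drawn in advance, and $\hat\mu_{k,n}$ is the average of the first $n$ samples of arm $k$.

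**Confidence and price.** A strategy is $\delta$-correct if, for every model and analyst, the probability that it reports any incorrect answer is at most $\delta$. The price is
$$\rho(K,m)=\inf_{\text{strategies}}\ \sup_{\boldsymbol\mu,\ \text{analysts}}\ \limsup_{\delta\to0}\frac{\mathbb E_{\boldsymbol\mu}[\tau_\delta]}{\mathbb E_{\boldsymbol\mu}[T^*]\,L}.$$
The infimum is over families of $\delta$-correct strategies. The analysts ask questions of multiplicity at most $m$ that are answerable at $\boldsymbol\mu$. Here $T^*$ refers to the questions actually asked, and we exclude trivial questions with an empty alternative. Restricting to convex questions defines $\rho_{\rm cvx}(K,m)$.

## 3 Lower Bound

For means $\mu<\lambda$, put $\theta_t=\theta(\mu+t(\lambda-\mu))$, and define
$$\underline C=\sup_{\mu<\lambda}\ \frac{\int_0^1f_\mu(\theta_t)\,\frac{dt}t}{f_\mu\big(\int_0^1\theta_t\,dt\big)}. \tag{2}$$

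**Theorem 1.**

1. For every $m$, $\sup_K\rho_{\rm cvx}(K,m)\ge m\underline C$. This holds even if all analysts are lists.
2. For $m\le K$, $\rho(K,m)\ge mH_{\lfloor K/m\rfloor}$. For exponential arms the same bound holds for $\rho_{\rm cvx}(K,m)$. When $m=1$, lists suffice.

The proof is in Appendix A. Its first step removes the statistics. An *allocation rule* knows $\boldsymbol\mu$ and may randomise. It replies to each question with an answer and a vector $x$ that certifies it, and it may never decrease $x$. Its cost is the final $|x|$.

**Lemma 2.** Fix $\boldsymbol\mu$ and a distribution on finitely many analysts whose questions are answerable at $\boldsymbol\mu$. Suppose that $T^*\le B$ on every branch, and that every allocation rule has expected cost at least $A$. Then the price is at least $A/B$.

The hard questions form a subgroup analysis. The analyst asks whether the average natural parameter over a set of arms is below a threshold, removes a random arm, and asks again. The learner cannot tell which arms will stay. In hindsight it would have given the $k$-th longest-lasting arm a weight proportional to $1/k$, and (2) measures the saving.

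The factor $m$ comes from offering $m$ such analyses and accepting an answer about any one. The learner is made to pay for all of them, although one suffices in hindsight.

## 4 Properties of the Evidence Shares

Let $x>0$, let $\boldsymbol\mu$ be interior to $R_i$, and let $\boldsymbol\lambda$ minimise $D(x,\boldsymbol\mu,\cdot)$ over the closure of $\neg i$ in $\mathcal O^K$. A minimiser exists because the sublevel sets are compact. The *evidence shares* are the probability vector
$$p_k=\frac{x_kd(\mu_k,\lambda_k)}{D(x,\boldsymbol\mu,\boldsymbol\lambda)}. \tag{3}$$

For real $q$, let $\phi_q(r)=(r^q-1)/q$, with $\phi_0=\log$. This function is increasing, and it is concave for $q\le1$. The power mean of a positive vector $r$ is
$$M_q(p;r)=\phi_q^{-1}\Big(\sum_kp_k\phi_q(r_k)\Big).$$
The family enters through the constant
$$\kappa=\sup_{\mu\ne\lambda}\frac{d(\mu,\lambda)V(\lambda)}{(\mu-\lambda)^2}\in[\tfrac12,\infty].$$

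### 4.1 Convexity

**Lemma 3.** For every $y>0$,
$$D(y,\boldsymbol\mu,\neg i)\le D(x,\boldsymbol\mu,\neg i)\,M_q(p;y/x) \tag{4}$$
with $q=1$. If $R_i$ is convex in the natural parameters and $\kappa<\infty$, then (4) holds with $q=1-1/\kappa$.

Thus convexity improves the arithmetic mean to the harmonic mean for Gaussian arms ($\kappa=1/2$), and to the geometric mean for Bernoulli arms ($\kappa=1$).

*Proof.* For $q=1$, the right-hand side equals $D(y,\boldsymbol\mu,\boldsymbol\lambda)$.

In the convex case, work in natural parameters. Write $f_k=f_{\mu_k}$, $\eta_k=\theta(\lambda_k)$, $F=D(x,\boldsymbol\mu,\neg i)$ and $r=y/x$. By homogeneity we may assume $M_q(p;r)=1$, so that
$$\sum_kp_k\phi_q(r_k)=0,\qquad\sum_kp_kr_k^q=1.$$

The point $\eta$ is outside the open convex set $\operatorname{int}R_i$. Hence some $u\ne0$ satisfies $\langle u,\theta-\eta\rangle<0$ on that set. The set contains $\{\theta:\sum_kx_kf_k(\theta_k)<F\}$, whose boundary passes through $\eta$ with non-zero normal $(x_kf_k'(\eta_k))_k$. So $u$ is a positive multiple of that normal, and we take it to be equal. Consequently every $\eta'\in\Theta^K$ with $\langle u,\eta'-\eta\rangle\ge0$ lies in the closure of $\neg i$.

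If $p_k=0$, set $\eta'_k=\eta_k$. Otherwise choose $\eta'_k$ on the same side of $\theta(\mu_k)$ as $\eta_k$, with
$$f_k(\eta'_k)=r_k^{-1/\kappa}f_k(\eta_k).$$
The definition of $\kappa$ says that $f_kf_k''\le\kappa(f_k')^2$. Therefore $\theta\mapsto\phi_{1-\kappa}(f_k(\theta)/f_k(\eta_k))$ is concave on that side. Comparing it with its tangent at $\eta_k$ gives
$$\frac{f_k'(\eta_k)}{f_k(\eta_k)}(\eta_k'-\eta_k)\ \ge\ \phi_{1-\kappa}(r_k^{-1/\kappa})=-\frac{\phi_q(r_k)}\kappa.$$
Multiplying by $x_kf_k(\eta_k)=Fp_k$ and summing yields $\langle u,\eta'-\eta\rangle\ge0$. Hence
$$D(y,\boldsymbol\mu,\neg i)\le\sum_ky_kf_k(\eta'_k)=F\sum_kp_kr_k^q=F.\qquad\blacksquare$$

### 4.2 An Online Hardy Inequality

For $q<1$, let $C_q=(1-q)^{-1/q}$, with $C_0=e$. The power means of the initial segments of a positive sequence add up to at most $C_q$ times its sum. This is due to Hardy for $q>0$, Carleman for $q=0$ and Knopp for $q<0$ (see Hardy et al., 1952; Knopp, 1928). We need a version in which the weights change arbitrarily from step to step.

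**Lemma 4.** Let $q\le1$, $g\ge0$ and $y>0$. Let $p^1,\dots,p^S$ be probability vectors, and suppose that
$$x^1\ge\mathbf 1,\qquad x^{s+1}\ge x^s+p^s+g\mathbf 1,\qquad M_q(p^s;y/x^s)\ge1\quad(s\le S).$$

1. If $q<1$, then $S\le C_q|y|$.
2. If $q=1$ and $0<g\le1$, then for every $\gamma\in(0,1)$,
$$S\le1+|y|\Big(1+\frac1{1-\gamma}\log\frac1{\gamma g}\Big).$$

*Proof.* For part 1, let $z^s=p^1+\dots+p^s$ and $z=z^S$. Since $p_k^s\le1$, we have $z^s\le x^s$. The function $v\mapsto\phi_q(y_k/v)$ is decreasing, so
$$0\le\sum_{s,k}p_k^s\,\phi_q\Big(\frac{y_k}{x_k^s}\Big)\le\sum_k\int_0^{z_k}\phi_q\Big(\frac{y_k}v\Big)dv=\sum_{k:z_k>0}z_k\,\phi_q\Big(\frac{C_qy_k}{z_k}\Big)\le S\,\phi_q\Big(\frac{C_q|y|}S\Big).$$
The last step is Jensen's inequality with $|z|=S$. Thus $C_q|y|/S\ge1$.

For part 2, consider the steps $s>\lceil|y|\rceil$, at which $x_k^s\ge1+g|y|$. Call arm $k$ light at step $s$ if $x_k^s\le y_k/\gamma$. The other arms contribute at most $\gamma$ to $\sum_kp_k^sy_k/x_k^s$, so the light arms contribute at least $1-\gamma$.

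Fix $k$. Over the steps at which it is light, the intervals $[x_k^s-1,\,x_k^s-1+p_k^s)$ are disjoint and lie in $[g|y|,|y|/\gamma]$. Every point $v$ of such an interval has $1/x_k^s\le1/v$. So the sum of $p_k^s/x_k^s$ over these steps is at most $\log(1/(\gamma g))$. Multiplying by $y_k$ and summing gives
$$(1-\gamma)(S-\lceil|y|\rceil)\le|y|\log\frac1{\gamma g}.\qquad\blacksquare$$

## 5 An Algorithm for Follow-up Questions

Lemma 4 does not ask where the shares come from. It therefore absorbs changes of the estimate $\hat{\boldsymbol\mu}$ in the same way as changes of question.

### 5.1 Share-and-Stop

Let $L_K$ be the upper $\delta$-quantile of the Gamma$(K,1)$ distribution, so that $L_K/L\to1$. Set $\beta(t)=L_K+K\log(2t(t+1))$.

> **Algorithm 1: Share-and-Stop.** Input: $\delta$, $m$ and $\gamma\in(0,1/2]$.
>
> Pull each arm once and set $x=\mathbf 1$. While a question is pending:
>
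> 1. If $\hat{\boldsymbol\mu}\in\mathcal O^K$ and some answer has $D(N,\hat{\boldsymbol\mu},\neg i)>\beta(|N|)$, report it and receive the next question.
> 2. Otherwise play a *round*. For each $i$ with $\hat{\boldsymbol\mu}\in\operatorname{int}R_i$, compute the shares $p^{(i)}$ from (3) at $(x,\hat{\boldsymbol\mu})$. Set
> $$x\leftarrow x+\sum_ip^{(i)}+\frac{\gamma m}K\mathbf 1,$$
> and pull arms until $N=\lceil x\rceil$.

The algorithm uses closest alternatives but never computes oracle weights. It needs to know neither $\kappa$ nor whether the questions are convex.

**Theorem 5.** Share-and-Stop is $\delta$-correct.

*Proof.* Let $Z_k$ be the positive part of
$$\sup_n\big[n\,d(\hat\mu_{k,n},\mu_k)-\log(2n(n+1))\big],$$
where $n$ ranges over the indices with $\hat\mu_{k,n}\in\mathcal O$. Chernoff's bound gives $\mathbb P(n\,d(\hat\mu_{k,n},\mu_k)>z)\le2e^{-z}$, so $\mathbb P(Z_k>z)\le e^{-z}$ by a union bound. The $Z_k$ are independent, hence $\sum_kZ_k\le L_K$ with probability at least $1-\delta$. On that event, $D(N,\hat{\boldsymbol\mu},\boldsymbol\mu)\le\beta(|N|)$ at every test, and no answer with $\boldsymbol\mu\in\neg i$ is reported. $\blacksquare$

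### 5.2 Sample Complexity

**Theorem 6.** Suppose that the questions have multiplicity at most $m$ and that $T^*\le\bar T$ almost surely. Then Share-and-Stop satisfies
$$\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le\frac{1+\gamma}{1-\gamma}\,mC\ \mathbb E_{\boldsymbol\mu}[T^*]\,L+o(L)$$
in each of the following cases.

1. The questions are convex, $\kappa<\infty$, and $C=\kappa^{\kappa/(\kappa-1)}$, read as $e$ at $\kappa=1$.
2. The questions are arbitrary, $m\le K$, and $C=1+\frac1{1-\gamma}\log\frac K{\gamma^2m}$.

The remainder depends on the analyst only through $\bar T$. In particular it does not grow with the number of questions. The proofs of Theorems 5 and 6 also apply to analysts who see all the samples.

*Proof.* **Certificates survive estimation.** Each $f_{\mu_k}$ is convex with a strict minimum. So there is $c$ such that $|\theta(\lambda)-\theta(\mu_k)|\le c(1+d(\mu_k,\lambda))$ for all $k$ and $\lambda$. The function $d(\cdot,\lambda)$ is convex with derivative $\theta(\cdot)-\theta(\lambda)$. Hence $\|\boldsymbol\mu'-\boldsymbol\mu\|_\infty\le\xi$ implies
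$$D(y,\boldsymbol\mu',\boldsymbol\lambda)\ge(1-c\xi)D(y,\boldsymbol\mu,\boldsymbol\lambda)-c\xi|y|.$$
Choose $\xi$ so that this neighbourhood lies in $\mathcal O^K$ and $c\xi(\bar T+2)\le\gamma$. If $|y|\le\bar T+1$ and $y$ certifies $i$ at $\boldsymbol\mu$, then throughout the neighbourhood
$$D(y,\boldsymbol\mu',\neg i)\ge1-\gamma. \tag{5}$$

Let $n_0$ be the least integer such that $|\hat\mu_{k,n}-\mu_k|\le\xi$ for all $k$ and all $n\ge n_0$. It does not depend on $\delta$, and it has finite mean by Chernoff's bound. After $s_0=\lceil Kn_0/(\gamma m)\rceil$ rounds, (5) applies to $\hat{\boldsymbol\mu}$.

**Counting rounds.** Suppose that at least $S>s_0$ rounds are played. The first $S$ use at most $2K+(1+\gamma)mS$ samples. Put $\beta_S=\beta(2K+2mS)$. Take $y>0$ that certifies an answer to each question asked, with $|y|$ arbitrarily close to $T^*$, and let $\bar y=\beta_Sy/(1-\gamma)$.

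Consider a round $s\in(s_0,S]$ that starts from the vector $x^s$. Let $i$ be an answer to the current question that $y$ certifies. By (5), $\hat{\boldsymbol\mu}$ is interior to $R_i$, so the round adds the shares $p^s=p^{(i)}$. Since the test failed,
$$D(x^s,\hat{\boldsymbol\mu},\neg i)\le\beta_S\le D(\bar y,\hat{\boldsymbol\mu},\neg i).$$
Lemma 3 gives $M_q(p^s;\bar y/x^s)\ge1$, with $q=1-1/\kappa$ in case 1 and $q=1$ in case 2. Applying Lemma 4 to these rounds with $g=\gamma m/K$, we obtain
$$S\le s_0+1+\frac{C\,T^*}{1-\gamma}\,\beta_S.$$

**Remainder of the proof.** We have $\beta_S=L_K+O(\log(S+1))$. So for each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$, independent of $\delta$, such that
$$(1-\varepsilon)S\le s_0+c_\varepsilon+\frac{C\,T^*L_K}{1-\gamma}.$$
This bounds the total number of rounds. Convert rounds to samples, take expectations, and let $\delta\to0$ and then $\varepsilon\to0$. $\blacksquare$

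**Corollary 7.** The prices are those of Table 1.

*Proof.* Theorem 1 and Theorem 6 with $\gamma\to0$ give
$$m\underline C\le\sup_K\rho_{\rm cvx}(K,m)\le m\,\kappa^{\kappa/(\kappa-1)}.$$
Appendix B shows that the two sides agree for the first three rows. For the last two, put $\ell=2+\log(K/m)$ and $\gamma=1/\ell$. The price then lies between $mH_{\lfloor K/m\rfloor}\ge m\log(K/m)$ and $m(\ell+2\log\ell+O(1))$. $\blacksquare$

## 6 Following the Oracle Weights Fails

Track-and-Stop suggests two allocation rules. One raises $x$ to the cheapest certificate of the current question, which is proportional to the oracle weights. The other adds as little as possible to the current $x$. Both can fail even when $\boldsymbol\mu$ is known.

Take unit-variance Gaussian arms $0,1,\dots,n$, and let $\eta=n^{-1/2}$. The true means are $\mu_0=\sqrt{2(1+\eta)}$ and $\mu_k=0$ for $k\ge1$. Question $k$ asks for the sign of $\mu_0+\eta\mu_k$. A vector certifies its answer exactly when
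$$\frac1{x_0}+\frac{\eta^2}{x_k}\le1+\eta.$$
By Cauchy–Schwarz, the unique cheapest certificate has $x_0=1$ and $x_k=\eta$. Both rules move to these values at question $k$, and they pay $1+\sqrt n$ in total.

The vector with $y_0=2$ and $y_k=2\eta^2$ certifies every answer, so $T^*\le4$. Both rules thus lose a factor of at least $(1+\sqrt n)/4$ on convex single-answer questions. They never increase their investment in the shared arm, whereas the evidence shares keep giving it samples.

## 7 Conclusion

For convex questions, not knowing the future costs exactly $2$ per correct answer with Gaussian arms and $e$ per correct answer with Bernoulli or Poisson arms. Several problems remain open.

- The bounds $\underline C$ and $\kappa^{\kappa/(\kappa-1)}$ apply to every regular family with finite $\kappa$, but we have matched them only for those of Table 1.
- For $m>1$, our lower bound for lists uses a number of arms at least exponential in $m$. We have not determined the joint dependence on $m$ and $K$ for lists.
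- The results are asymptotic in $\delta$, and our remainder comes partly from forced exploration. The price at moderate confidence may be different.

## Appendix A. Lower Bound Proofs

### A.1 Proof of Lemma 2

Fix $\eta\in(0,1)$ and $M>0$. Choose $c$ so that $c\mathbf 1$ certifies an answer to every question of every analyst in the support.

We turn a $\delta$-correct strategy into an allocation rule by simulating it on $\boldsymbol\mu$. When it reports $i$ with counts $N$, the rule replies with $i$ and the vector $x(N)$, defined as $N/((1-\eta)L)$ rounded up to the grid $\eta\mathbb N^K$. The rule abandons the simulation if more than $ML$ samples are drawn, or if $x(N)$ does not certify $i$. It then adds $c\mathbf 1$ to its last vector and finishes with certified answers.

We claim that the second kind of abandonment has probability $o(1)$ as $\delta\to0$. Fix an analyst, a node of its tree, an answer $i$ and a reachable grid point $x$ that does not certify $i$. These range over a finite set independent of $\delta$. Pick $\boldsymbol\lambda\in\neg i$ with $D(x,\boldsymbol\mu,\boldsymbol\lambda)<1$.

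Let $E$ be the event that the strategy reports $i$ at that node with $x(N)=x$. It depends only on the internal randomness and the first $\lfloor(1-\eta)Lx_k\rfloor$ samples of each arm $k$. Moreover $\mathbb P_{\boldsymbol\lambda}(E)\le\delta$. Let $\Lambda$ be the log-likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\lambda$ on these samples. By the law of large numbers, $\Lambda/L\to(1-\eta)D(x,\boldsymbol\mu,\boldsymbol\lambda)<1-\eta$ under $\boldsymbol\mu$. The usual change of measure gives
$$\mathbb P_{\boldsymbol\mu}(E)\le e^{(1-\eta)L}\delta+\mathbb P_{\boldsymbol\mu}\big(\Lambda>(1-\eta)L\big)\to0,$$
which proves the claim.

Markov's inequality bounds the first kind of abandonment. Averaging over analysts,
$$A\le\frac{\mathbb E[\tau_\delta]}{(1-\eta)L}+K\eta+cK\Big(\frac{\mathbb E[\tau_\delta]}{ML}+o(1)\Big).$$
Letting $\delta\to0$, $M\to\infty$ and $\eta\to0$ gives $\liminf\mathbb E[\tau_\delta]/L\ge A$. So one of the finitely many analysts has $\limsup\mathbb E[\tau_\delta]/L\ge A$, while its $T^*$ is at most $B$. $\blacksquare$

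### A.2 Nested Subgroups

A *block* consists of $n$ arms with a common mean $\mu$ and a yes/no question $Q_S$ for each non-empty $S\subseteq[n]$. It has parameters $(c,B)$ if:

- every $x$ that certifies the answer to $Q_S$ has $\sum_{k\in S}x_k\ge c$;
- for every chain $S_n\supset\dots\supset S_1$ with $|S_s|=s$, the questions $Q_{S_n},\dots,Q_{S_1}$ have $T^*\le B$.

Its *ratio* is $cH_n/B$.

**Lemma 8.** Every family has blocks of ratio $H_n$. For exponential arms there are convex blocks of size $n$ with ratio arbitrarily close to $H_n$. Every family has convex blocks whose ratio exceeds any given number below $\underline C$.

*Proof.* Number the arms so that $S_s=[s]$.

For the first claim, fix $\lambda>\mu$ and ask whether some arm of $S$ has mean below $\lambda$. The divergence to the alternative is $d(\mu,\lambda)\sum_{k\in S}x_k$. Sampling only arm 1 shows that $c=B=1/d(\mu,\lambda)$ is valid.

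For the second, let all rates be 1, and ask whether the rates in $S$ sum to more than $\eta\in(0,1)$. This is linear in the natural parameters. The divergence from rate 1 to rate $v$ is $h(v)=v-1-\log v$. The alternative with all rates in $S$ equal to $\eta/n$ gives $c=1/h(\eta/n)$. Every alternative gives arm 1 a rate of at most $\eta$, so we can take $B=1/h(\eta)$. The ratio tends to $H_n$ as $\eta\to0$.

For the third, fix $\mu<\lambda$ and use the notation of (2). Put
$$f=f_\mu,\qquad\Delta=\lambda-\mu,\qquad\bar\theta=\int_0^1\theta_t\,dt,\qquad I=\int_0^1f(\theta_t)\frac{dt}t.$$
Ask whether the average natural parameter over $S$ is below $\bar\theta$. Moving every arm of $S$ to $\bar\theta$ gives $c=1/f(\bar\theta)$.

Since $f'(\theta_t)=t\Delta$,
$$G(t):=\min_\theta\Big[\frac{f(\theta)}t-\Delta(\theta-\bar\theta)\Big]=\frac{f(\theta_t)}t-\Delta(\theta_t-\bar\theta).$$
This function extends continuously to $[0,1]$ and has integral $I$. Any natural parameters $\vartheta_1,\dots,\vartheta_s$ with average at least $\bar\theta$ satisfy
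$$\sum_{k\le s}\frac{f(\vartheta_k)}k\ \ge\ \frac1s\sum_{k\le s}\Big[\frac{f(\vartheta_k)}{k/s}-\Delta(\vartheta_k-\bar\theta)\Big]\ \ge\ \frac1s\sum_{k\le s}G(k/s).$$
Given $\varepsilon\in(0,I)$, this Riemann sum is at least $I-\varepsilon$ for all $s$ beyond some $s_0$. Consider
$$y_k=\frac1{(I-\varepsilon)k}+c\,\mathbf 1\{k\le s_0\}.$$
The first term certifies the answer to $Q_{[s]}$ for $s>s_0$. The second does so for $s\le s_0$, because some $\vartheta_k$ must reach $\bar\theta$. Hence we can take $B=H_n/(I-\varepsilon)+cs_0$, and the ratio tends to $(I-\varepsilon)/f(\bar\theta)$ as $n\to\infty$. $\blacksquare$

In both constructions below, each block receives an independent, uniformly random chain, with $S_0=\emptyset$. Suppose that $x$ is chosen before any question depends on which arm leaves $S_s$. Then that arm has conditional expected weight
$$\frac1s\sum_{k\in S_s}x_k. \tag{6}$$
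Each arm leaves exactly once and weights never decrease. So the expectations of these terms add up to a lower bound on the expected cost.

### A.3 Proof of Theorem 1, Part 2

Take $m$ disjoint copies of a block of size $n=\lfloor K/m\rfloor$. Each starts at $S_n$ and is open until it reaches $S_0$. The analyst asks the learner to choose an open block and answer its current question. The chosen block then moves one step down its chain. These questions have multiplicity at most $m$, and they are convex if the block is. For $m=1$ they form a list.

Every question of every chain is eventually answered. By (6), any allocation rule has expected cost at least $mcH_n$. The last block to close was open throughout, so certifying its chain answers every question, and $T^*\le B$. Lemmas 2 and 8 finish the proof. $\blacksquare$

### A.4 Proof of Theorem 1, Part 1

A list cannot react to the learner's choice of block. Instead, we tie many choices together at random, so that the learner has almost no control over any one of them.

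**The questions.** Take a convex block of size $n$ and a complete $b$-ary tree of height $h=nJ$, with leaves at level 0. Each leaf $v$ carries $m$ copies of the block, indexed by $(v,a)$ with $a\in\mathbb Z_m$. Each edge carries an independent uniform shift in $\mathbb Z_m$. For $v$ below $u$, let $\sigma(u,v)$ be the sum of the shifts between them.

Divide the levels $1,\dots,h$ into $n$ consecutive stages of $J$ levels, labelled $s=n,\dots,1$ from the bottom. A node $u$ in stage $s$ poses this question:

> Choose $a\in\mathbb Z_m$. For every leaf $v$ below $u$, answer $Q_{S_s}$ in the block $(v,a+\sigma(u,v))$.

This question is convex and has multiplicity $m$. The list goes through the nodes level by level, from level 1 to the root.

**Cost in hindsight.** Choose $a=\sigma(\mathrm{root},u)$ at each node $u$. Then leaf $v$ only ever uses the block $(v,\sigma(\mathrm{root},v))$. Hence $T^*\le b^hB$.

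**Cost of an allocation rule.** During stage $s$, call a block *unpaid* if $\sum_{k\in S_s}x_k<c$. Condition on the current sets $S_s$, on the shifts below level $j-1$, and on the allocation just before level $j$.

Let $u$ be a node of level $j$ with children $u_1,\dots,u_b$, and let $U_u$ count the unpaid blocks below it. Let $g_l(a)\le b^{j-1}$ count the leaves $v$ below $u_l$ whose block $(v,a+\sigma(u_l,v))$ is unpaid. If the rule chooses $a$ at $u$, then at least
$$X_a=\sum_{l=1}^bg_l\big(a+\sigma(u,u_l)\big)$$
of the $U_u$ blocks become paid.

The shifts $\sigma(u,u_l)$ are still independent and uniform. So each $X_a$ has mean $U_u/m$ and variance at most $b^{2j-1}$. Therefore
$$\mathbb E\min_aX_a\ge\frac{U_u}m-\Big(\sum_a\operatorname{Var}X_a\Big)^{1/2}\ge\frac{U_u}m-b^j\sqrt{m/b}.$$
Sum over the $b^{h-j}$ nodes of the level. The total numbers $U$ and $U'$ of unpaid blocks before and after it satisfy
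$$\mathbb E[U']\le(1-1/m)\,\mathbb E[U]+b^h\sqrt{m/b}.$$
At the end of a stage, the expected unpaid fraction of the $mb^h$ blocks is thus at most
$$\varepsilon=(1-1/m)^J+\sqrt{m/b}.$$

Applying (6) at the end of each stage, the expected cost is at least $(1-\varepsilon)\,mb^hcH_n$. By Lemma 2, the price is at least $(1-\varepsilon)m$ times the ratio of the block. Let $J,b\to\infty$ and apply Lemma 8. $\blacksquare$

## Appendix B. Divergences

We bound $\kappa$ from above and $\underline C$ from below, which suffices because $\kappa^{\kappa/(\kappa-1)}$ is increasing. By (1),
$$\frac{d(\mu,\lambda)V(\lambda)}{(\mu-\lambda)^2}=\int_0^1\frac{t\,V(\lambda)}{V(\mu+t(\lambda-\mu))}\,dt. \tag{7}$$
Let $\bar\lambda$ be the mean with natural parameter $\int_0^1\theta_t\,dt$, so that the denominator of (2) is $d(\mu,\bar\lambda)$. When we let $\mu\downarrow0$, we use Fatou's lemma for the numerator and monotone convergence for $\bar\lambda$.

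### B.1 Gaussian Arms

The variance is constant, so $\kappa=1/2$ and the upper constant is $2$. At unit variance, the numerator of (2) is $(\lambda-\mu)^2/4$ and the denominator is $(\lambda-\mu)^2/8$. Hence $\underline C=2$.

### B.2 Poisson and Compound Poisson Arms

Let $V(\mu)=\mu^\alpha$ with $1\le\alpha<2$, where $\alpha=1$ is the Poisson case. Since $\mu+t(\lambda-\mu)\ge t\lambda$, formula (7) gives $\kappa\le1/(2-\alpha)$. The upper constant is therefore at most
$$C=(2-\alpha)^{-1/(\alpha-1)},$$
read as $e$ at $\alpha=1$.

Take $\lambda=1$ and let $\mu\downarrow0$. Then $d(\mu,v)\to v^{2-\alpha}/(2-\alpha)$, so the numerator of (2) has lower limit at least $(2-\alpha)^{-2}$. Up to an additive constant, $\theta=\phi_{1-\alpha}$, which gives $\bar\lambda\to1/C$. Since $C^{\alpha-1}=1/(2-\alpha)$, the denominator tends to $(2-\alpha)^{-2}/C$. Hence $\underline C\ge C$.

### B.3 Bernoulli Arms

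The variance is concave and positive, so $V(\mu+t(\lambda-\mu))\ge tV(\lambda)$. By (7), $\kappa\le1$ and the upper constant is at most $e$.

As $\mu\downarrow0$, $d(\mu,v)$ tends to $-\log(1-v)$, which lies between $v$ and $v/(1-v)$. The numerator of (2) therefore has lower limit at least $\lambda$. The limit of the denominator is at most
$$\exp\int_0^1\log\frac{t\lambda}{1-t\lambda}\,dt\le\frac\lambda{e(1-\lambda)}.$$
Thus $\underline C\ge e(1-\lambda)$ for every $\lambda\in(0,1)$, and so $\underline C\ge e$.
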